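# Maximal deviation of kernel type regression estimators for differentiable processes: from the Gumbel law to Gaussian multiplicative chaos

Claude

*Autonomous unpublished manuscript*

**Abstract**

The largest standardized error of the Nadaraya–Watson estimator over an interval is studied for a rapidly α-mixing stationary process with a differentiable covariate and a bounded response. The process is observed on finer and finer lattices in growing time intervals. We assume smooth two-dimensional densities and an undersmoothing bandwidth of polynomial order. Under an independence condition between the covariate and its velocity, which holds for Gaussian covariates with independent errors, we find the limit law for every infill rate. It is a Gumbel law shifted by the logarithm of the mass of a Gaussian multiplicative chaos. The parameter of the chaos is determined by the shares of the discrete and the continuous parts of the variance. We also obtain the exact range of infill rates in which the Bickel–Rosenblatt theorem remains true. For sufficiently dense sampling the independence condition is not needed, the chaos is critical, and the centering contains Bramson's correction.

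*Key words:* kernel, regression estimator, maximal deviation, infill asymptotics, increasing domain asymptotics, log-correlated field, Gaussian multiplicative chaos

*MSC:* 62G08, 62G20, 60G70, 60G57

## 1. Introduction

Simultaneous inference for kernel estimators rests on the theorem of Bickel and Rosenblatt (1973), according to which the maximal standardized deviation has a Gumbel limit. It was carried over to regression by Johnston (1982) and to time series by Liu and Wu (2010); see Chang et al. (2026) for a recent version on manifolds. In continuous time the situation is different. If the paths are irregular, kernel estimators attain the parametric rate (Castellana and Leadbetter, 1986; Bosq, 1997).

Karácsony and Filzmoser (2010) asked whether a densely sampled model behaves like the discrete or like the continuous one. They used the infill-increasing setting, in which the lattice becomes finer while the domain grows. They proved that, at finitely many points, the limiting covariance of the Nadaraya–Watson estimator is the sum of a discrete and a continuous part. Their integrability condition excludes differentiable processes of time. For these processes the continuous part of the variance diverges logarithmically; see Sköld and Hössjer (1999), and Blanke and Pumo (2003) for sampled data.

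In this paper we treat the differentiable case, and we answer the question for the error of the whole curve. Let $h$ be the bandwidth, let $1/\Lambda$ be the sampling step, and let $\xi_n(x)$ be the standardized error. Let $q_n$, defined in Section 2, be essentially the share of the discrete part in the variance, and suppose that $q_n\to q$. Under mixing, smoothness and bandwidth conditions we prove that

$$\frac12\sup_{x\in I}\xi_n^2(x)-\log\frac1h-\frac32\log q_n\ \Rightarrow\ \text{Gumbel}+\log\big(M^+(I)+M^-(I)\big)+\text{constant}.$$

Here $M^\pm$ are Gaussian multiplicative chaos measures with parameters $\pm\sqrt{2(1-q)}$, independent of the Gumbel variable. The result holds for all infill rates if the covariate is independent of its velocity in a weighted sense. Without this assumption it holds for sufficiently dense sampling. The case $q=1$ is the classical law, and it occurs exactly when $\Lambda h\log(1/h)\to0$. To our knowledge, no limit law for the maximal deviation was available for densely observed differentiable processes.

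The reason for the phenomenon is that a differentiable path lingers near its turning points. This makes the error logarithmically correlated in $x$, while sampling adds a term close to white noise. The errors at distinct fixed points are asymptotically uncorrelated, so the transition cannot be seen from their limiting correlations.

Maxima of log-correlated Gaussian fields were studied by Madaule (2015) and Ding et al. (2017), after the work of Bramson (1983) and Aïdékon (2013) on trees. Random shifts of the Gumbel law appear already in Mittal and Ylvisaker (1975). Subcritical shifts and intermediate logarithmic corrections were found for two-speed branching Brownian motion by Bovier and Hartung (2014, 2020). We need the joint behaviour of the maximum and the minimum of a log-correlated process with an added noise of arbitrary size, and most of the proof is devoted to this. Our truncation argument follows Berestycki (2017) and Lacoin (2024). Lemma 6 adapts the decompositions of Junnila et al. (2019) and Aru et al. (2022), and Lemma 7 uses the smoothing method of Chernozhukov et al. (2013).

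Section 2 contains the conditions, Theorem 1 and a comparison with the classical law. Section 3 contains the proof, and Section 4 gives examples.

## 2. Notation and the main result

The letter $c$ stands for positive constants which may change from line to line. Convergence in distribution is denoted by $\Rightarrow$, and $H^s$ is the $L_2$ Sobolev space. We put

$$m(s)=\sqrt2\,s-\frac{3}{2\sqrt2}\log s .$$

Let $(X_t,Y_t)$, $t\in\mathbb R$, be a strictly stationary process with real components, where $Y_t$ is bounded. Let $g$ be the density of $X_t$, and let

$$r(x)=E(Y_t\mid X_t=x),\qquad v(x)=\operatorname{var}(Y_t\mid X_t=x).$$

Let $I$ be a compact interval of positive length inside a bounded open interval $I'$. On the closure of $I'$ we suppose that $g$ and $r$ are twice continuously differentiable and $g>0$. The strong mixing coefficient between the past and the future is assumed to satisfy

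$$\alpha(u)=O(u^{-j})\quad\text{for every } j. \tag{1}$$

For $u>0$ let $g_u$ be the joint density of $X_0$ and $X_u$, and let

$$a_u(x,y)=E\{[Y_0-r(X_0)][Y_u-r(X_u)]\mid X_0=x,\ X_u=y\}.$$

Differentiability of the covariate is expressed through the function

$$f(u,x,w)=u\,(a_ug_u)(x-uw/2,\ x+uw/2).$$

It is the joint density of $(X_0+X_u)/2$ and $(X_u-X_0)/u$, weighted by $a_u$. We assume that $f$ extends to a $C^4$ function on $[0,1]\times\mathbb R^2$ and that

$$|\partial^\nu f(u,x,w)|\le c_j(1+|w|)^{-j}\quad(|\nu|\le4,\ j\ge1),\qquad \sigma^2(x):=2f(0,x,0)>0\ \text{ on }\overline{I'}. \tag{2}$$

For large lags we assume that $a_ug_u$ is a $C^2$ function of $(u,x,y)$ with

$$|\partial^\nu(a_ug_u)(x,y)|\le cu^{-2}\qquad(u\ge1,\ |\nu|\le2). \tag{3}$$

Let $T=T_n\to\infty$ and $\Lambda=\Lambda_n\to\infty$ be integers, and put $\delta=1/\Lambda$. The process is observed on $\mathcal D_n=[0,T)\cap\delta\mathbb Z$. The kernel $K$ is a symmetric $C^2$ probability density supported in $[-1,1]$, and $K_h(x)=K(x/h)/h$. The bandwidth $h=h_n$ satisfies

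$$T^{-1/2+\eta}\le h\le T^{-1/4-\eta}\quad\text{for some }\eta>0. \tag{4}$$

The estimator, the variance of its linear part, and the standardized error are

$$r_n(x)=\frac{\sum_{t\in\mathcal D_n}Y_tK_h(x-X_t)}{\sum_{t\in\mathcal D_n}K_h(x-X_t)},\qquad s_n^2(x)=\operatorname{var}\Big(\sum_{t\in\mathcal D_n}\frac{(Y_t-r(x))K_h(x-X_t)}{|\mathcal D_n|\,g(x)}\Big),$$

$$\xi_n(x)=\frac{r_n(x)-r(x)}{s_n(x)}.$$

We work under either of the following two conditions.

**(I)** $f(0,x,w)=v(x)g(x)p(w)$ for $x\in I'$, where $p$ is a probability density.

**(II)** $\Lambda h\ge\log^2T$.

If the errors are independent of the covariate process, (I) says that $X_0'$ is independent of $X_0$ and has density $p$. Under (I) let $L_n=\|K\|_2^2/(2p(0)\Lambda h)$, and under (II) let $L_n=0$. Put

$$\ell=\log\frac1h,\qquad q_n=\frac{1+L_n}{\ell+L_n},\qquad b_n=\ell+\frac32\log q_n,\qquad \kappa_0=\frac{\|K'\|_2}{2\pi\|K\|_2}.$$

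The continuous part of the covariance is

$$\Sigma(x,y)=\int_0^\infty\Sigma_u(x,y)\,du,\qquad \Sigma_u(x,y)=\frac{(a_ug_u)(x,y)+(a_ug_u)(y,x)}{\sigma(x)\sigma(y)}. \tag{5}$$

By Lemma 5 below, $\Sigma$ is nonnegative definite and $\Sigma(x,y)+\log|x-y|$ belongs to $H^{4/3}_{\rm loc}(I'\times I')$. Let $G$ be a centered generalized Gaussian process with covariance $\Sigma$.

We recall the construction of the chaos. A *seed* is an even, nonnegative definite $C^\infty$ function $k$ which is supported in $[-1,1]$, is nonincreasing on $[0,\infty)$, and has $k(0)=1$. It defines a centered Gaussian field $B_s(x)$ by

$$EB_s(x)B_{s'}(y)=C_{s\wedge s'}(x-y),\qquad C_s(z)=\int_0^sk(e^\theta z)\,d\theta . \tag{6}$$

For fixed $x$ this is a Brownian motion in $s$. Its increments after time $s$ are independent on sets at distance at least $e^{-s}$. Let $\mathcal F_s$ be its filtration. The limit $B_\infty$ has covariance $C_\infty$, and $C_\infty(z)+\log|z|$ is smooth.

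**Theorem A.** (Kahane, 1985, and Berestycki, 2017, for $\gamma<\sqrt2$; Duplantier et al., 2014a,b, Junnila and Saksman, 2017, and Junnila et al., 2019, for $\gamma=\sqrt2$.) *Let $Z$ be a centered generalized Gaussian process whose covariance differs from $-\log|x-y|$ by an $H^{4/3}_{\rm loc}$ function, and let $Z_\varepsilon$ be a smooth mollification of it at scale $\varepsilon$. Let $w_\varepsilon=(1-\gamma^2/2)^{-1}$ if $0\le\gamma<\sqrt2$, and $w_\varepsilon=\sqrt{\pi\log(1/\varepsilon)}$ if $\gamma=\sqrt2$. Then*

$$M_Z(dx)=\lim_{\varepsilon\to0}w_\varepsilon\exp\{\gamma Z_\varepsilon(x)-\tfrac12\gamma^2EZ_\varepsilon^2(x)\}\,dx \tag{7}$$

*exists, weakly in probability on compact intervals. Almost surely it has no atoms and charges every open interval. If $\gamma<\sqrt2$, then $EM_Z(dx)=(1-\gamma^2/2)^{-1}dx$. For $Z=B_\infty$ and any $a\in\mathbb R$, the measure $M_Z$ is also the limit, as $s\to\infty$, of*

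$$\frac{e^{\gamma B_s(x)-\gamma^2s/2}}{1-\gamma^2/2}\,dx\quad(\gamma<\sqrt2),\qquad \sqrt2\,\big(a+\sqrt2s-B_s(x)\big)e^{\sqrt2B_s(x)-s}\,dx\quad(\gamma=\sqrt2). \tag{8}$$

If $H$ is a continuous centered Gaussian process independent of $Z$, then (7) gives

$$M_{Z+H}(dx)=e^{\gamma H(x)-\gamma^2EH^2(x)/2}M_Z(dx). \tag{9}$$

The main result is the following.

**Theorem 1.** *Assume the above conditions, including (1)–(4), and either (I) or (II). Suppose that $L_n\to L_\infty\in[0,\infty]$ and $q_n\to q\in[0,1]$. Let $\gamma=\sqrt{2(1-q)}$ and $M^\pm=M_{\pm G}$. Then for every real $y$*

$$P\Big(\frac12\sup_{x\in I}\xi_n^2(x)\le b_n+y\Big)\to E\exp\big\{-\kappa e^{-y}\big(M^+(I)+M^-(I)\big)\big\}. \tag{10}$$

*If $L_\infty=\infty$, then $\kappa=\kappa_0$. If $L_\infty<\infty$, then $\kappa$ is a positive finite constant. It depends only on $K$, $p$ and $L_\infty$ under (I), and only on $K$ under (II).*

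Every sequence has a subsequence along which $L_n$ and $q_n$ converge, so under (I) no infill rate is left out. We do not compute $\kappa$ for finite $L_\infty$.

**Corollary 2.** *Assume the above conditions with (I). The Bickel–Rosenblatt relation*

$$P\big(\tfrac12\sup\nolimits_I\xi_n^2\le\ell+y\big)\to\exp(-2\kappa_0|I|e^{-y})$$

*holds if and only if $\Lambda h\log(1/h)\to0$. If $q_n\to q<1$, the probability has a strictly larger limit, and this limit equals one if $q=0$.*

*Proof.* The stated condition means that $q_n\to1$. In that case $M^\pm$ is the Lebesgue measure. If $0<q<1$, then by (10) and Jensen's inequality the limit is at least $\exp(-2\kappa_0\sqrt q\,|I|e^{-y})$. If $q=0$, then $\ell-b_n\to\infty$. Passing to subsequences finishes the proof. ∎

**Remark 3.** Under (I), Lemma 5 gives

$$s_n^2(x)\sim\frac{v(x)}{g(x)}\Big(\frac{\|K\|_2^2}{|\mathcal D_n|h}+\frac{2p(0)\log(1/h)}{T}\Big).$$

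The first term is the variance for independent observations, and the second is the variance in continuous time. Thus $\gamma^2/2$ is the limiting share of the continuous part. In (10) one may replace $s_n$ by any estimator whose relative error is $o_P(1/\ell)$ uniformly on $I$.

**Remark 4.** Theorem 1 also holds for $(g_n-g)/\sqrt{\operatorname{var}g_n}$, where $g_n$ is the kernel density estimator. One puts $v=1$, replaces $a_ug_u$ by $g_u$ in the definition of $f$, and replaces it by $g_u(x,y)-g(x)g(y)$ in (3) and (5). In the proof the factors $Y_t-r(\cdot)$ are replaced by one. The subtraction of $g(x)g(y)$ for $u\le1$ only adds a $C^2$ term in Lemma 5.

## 3. Proof of the main theorem

We use two known results on Gaussian maxima.

**Theorem B.** (Ding et al., 2017, Proposition 1.1 and Theorems 1.2–1.4, in the stationary one-dimensional case.) *Let $Z_{N,i}$, $0\le i<N$, be centered and jointly Gaussian with covariances $c_N(|i-j|)$, where $|c_N(i)-\log(N/(1\vee i))|\le c_0$. Then $\max_iZ_{N,i}-m(\log N)$ is tight. It exceeds $z$ with probability at most $c(1+z_+)e^{-\sqrt2z}$, where $c$ depends only on $c_0$. It converges in distribution if, in addition, $c_N(i)-\log N$ converges for each $i$, and $c_N(\lfloor Nz\rfloor)$ converges locally uniformly on $(0,1)$ to a continuous function.*

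**Theorem C.** (A case of Theorem 12.2.9 in Leadbetter et al., 1983.) *Let $\zeta$ be a centered stationary Gaussian process with covariance $\rho=K*K/\|K\|_2^2$. For fixed $J>0$,*

$$P\big(\sup\nolimits_{[0,J]}\zeta>z\big)\sim\kappa_0Je^{-z^2/2}\qquad(z\to\infty).$$

The same relation holds if $J\to\infty$, $z\to\infty$ and $Je^{-z^2/2}\to0$. The upper bound follows by subadditivity. For the lower bound, use subintervals of a large fixed length separated by gaps of length 2; on these $\zeta$ is independent.

We also use Slepian's inequality. For a centered Gaussian process with fixed variances, the probability of staying below a given function does not decrease when the covariances increase.

### 3.1. The covariance structure

Fix a seed $k_0$. All seeds below have the form $k=k_0(e^s\,\cdot)$ with $s\ge0$. Under (I) let $\bar p(w)=(p(w)+p(-w))/(2p(0))$ and

$$\vartheta(z)=\sum_{j=1}^\infty\Big[\frac{\bar p(z/j)}{j}-\int_{j-1}^j\frac{\bar p(z/\theta)}{\theta}\,d\theta\Big].$$

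The derivative of $\bar p(z/\theta)/\theta$ in $\theta$ is $O((\theta+|z|)^{-2})$. Moreover, the partial sums show that $\vartheta(z)=\log|z|+\text{const}+\sum_j(\bar p(z/j)-1)/j$. Hence

$$|\vartheta(z)|\le c/|z|,\qquad \vartheta(z)-\log|z|\ \text{ is Lipschitz continuous}. \tag{11}$$

Let $\mathbf d_0$ be the Dirac mass at zero, and let $\hat p$ be the Fourier transform of $\bar p$. By Poisson summation, the Fourier transform of $\mathbf d_0/(2p(0))+\vartheta$ is the bounded function

$$\frac12\sum_{j\in\mathbb Z}\hat p(j\omega)-\frac12\int_{\mathbb R}\hat p(\theta\omega)\,d\theta=\frac{\pi}{|\omega|}\sum_{j\ne0}\bar p\Big(\frac{2\pi j}{\omega}\Big)\ge0 .$$

Therefore there is a stationary generalized Gaussian process $W_n$, independent of $B$, with covariance

$$\frac{\delta}{2p(0)}\mathbf d_0(z)+\vartheta(z/\delta)\,k_0(z/\sqrt\delta).$$

Under (II) we put $W_n=0$. Our Gaussian model is

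$$U_n=K_h*(B_\infty+W_n),\qquad V_n=\operatorname{var}U_n(x)=L_n-\log(h+\delta)+O(1)\sim L_n+\ell . \tag{12}$$

The process $U_n^s=U_n-K_h*B_s$ is independent of $\mathcal F_s$. It has the form (12) with the seed $k(e^s\,\cdot)$. For fixed $s$ and large $n$, its covariance vanishes for $|z|\ge2e^{-s}$. This covariance is also nonnegative, because on $|z|\le\sqrt\delta$ the function $C_\infty-C_s$ dominates $|\vartheta(z/\delta)|$ by (11).

Put

$$S_n(x)=\frac{\delta}{\sigma(x)\sqrt T}\sum_{t\in\mathcal D_n}(Y_t-r(x))K_h(x-X_t),\qquad \Gamma(x,y)=\Sigma(x,y)-C_\infty(x-y).$$

**Lemma 5.** *The kernel $\Sigma$ is nonnegative definite, and $\Gamma\in H^{4/3}_{\rm loc}(I'\times I')$. Uniformly for $x,y\in I$,*

$$\operatorname{cov}(S_n(x),S_n(y))=\operatorname{cov}(U_n(x),U_n(y))+\Gamma(x,y)+o(V_n/\ell^2). \tag{13}$$

*The part of $S_n(x)$ coming from any $j$ unit time intervals has variance at most $cjV_n/T$.*

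*Proof.* For a test function $\chi$, the quantity $\langle\chi,\Sigma\chi\rangle$ is the integral of the covariance function of $(Y_t-r(X_t))\chi(X_t)/\sigma(X_t)$. So it is nonnegative.

Extend $\sigma$ from $\overline{I'}$ to a $C^4$ function on $\mathbb R$ with bounded derivatives and a positive lower bound. Write $\bar x=(x+y)/2$ and $z=y-x$. By (2), for $u\le1$,

$$\Sigma_u(x,y)=u^{-1}F(\bar x,z/u)+F_1(u,\bar x,z/u),\qquad F(x,w)=\frac{f(0,x,w)+f(0,x,-w)}{\sigma^2(x)}.$$

Here $F_1$ and its derivatives up to order three decrease rapidly in the last variable. The function $F$ is even in $w$, and $F(x,0)=1$ on $I'$. Thus

$$\int_0^1F(\bar x,z/u)\frac{du}u=\int_{|z|}^\infty F(\bar x,w)\frac{dw}w$$

equals $-\log|z|$ plus a $C^2$ function. On bounded squares, $F_1(u,\bar x,z/u)$ has $L_2$ norm $O(u^{1/2})$ and $H^2$ norm $O(u^{-3/2})$. By interpolation its $H^{4/3}$ norm is $O(u^{-5/6})$, which is integrable. The lags $u\ge1$ contribute a $C^2$ function by (3). So $\Gamma\in H^{4/3}_{\rm loc}$. In particular, $\Gamma$ is Hölder continuous of order $1/3$.

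In $S_n(x)$ replace $r(x)$ and $\sigma(x)$ by $r(X_t)$ and $\sigma(X_t)$. Apart from the factor $\delta/\sqrt T$, each summand changes by at most $c\,\mathrm I\{|X_t-x|\le h\}$. These changes have covariance at most $c\min(h,\alpha(u))$ at lag $u$, so their total contribution has variance $O(\sqrt h)$. The new summands have covariance $O(1/(u+h))$ for $0\le u\le1$ and $O(u^{-2})$ for $u\ge1$. This proves the last assertion. By the Cauchy–Schwarz inequality, it also shows that the replacement is negligible in (13).

The covariance of the new sum is obtained by smoothing, with $K_h$ in both variables, the kernel

$$\delta\,\frac{v(x)g(x)}{\sigma^2(x)}\,\mathbf d_0(z)+\delta\sum_{j\ge1}(1-j\delta/T)_+\Sigma_{j\delta}(x,y).$$

Dropping the factors $(1-j\delta/T)_+$ costs $O(T^{-1}\log T)$. The function $F_1(u,\bar x,z/u)$ on $(0,1]$ and the function $\Sigma_u$ on $[1,\infty)$ have uniformly bounded variation in $u$. So their Riemann sums differ from the integrals by $O(\delta)$.

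For $u^{-1}F(\bar x,z/u)$, the difference between the sum and the integral is $\vartheta_{\bar x}(z/\delta)+O(\delta)$. Here $\vartheta_{\bar x}$ is defined like $\vartheta$, with $F(\bar x,\cdot)$ in place of $\bar p$, and it satisfies (11) uniformly in $\bar x$.

Under (I) we have $\vartheta_{\bar x}=\vartheta$ and $vg/\sigma^2=1/(2p(0))$. Inserting the factor $k_0(z/\sqrt\delta)$ costs $O(\sqrt\delta)$ by (11), and $\sqrt\delta/V_n=O(\sqrt h)$. Under (II), the smoothed Dirac term and the smoothed $\vartheta_{\bar x}$ are $O((\delta/h)\log(h/\delta))=o(1/\ell)$. Finally, smoothing changes $\Gamma$ by $O(h^{1/3})$. ∎

The kernel $\Gamma$ need not be a covariance. Let $H_0$ be an independent centered stationary Gaussian process with unit variance and spectral density proportional to $(1+\omega^2)^{-2/3}$. It has continuous paths. Denote its covariance by $\Gamma_0$.

**Lemma 6.** *For each $\varepsilon>0$ the seed can be chosen so that $\Gamma+\varepsilon\Gamma_0$ is the covariance of a continuous Gaussian process on $I$.*

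*Proof.* Let $\Gamma$ and $C_s$ correspond to $k_0$. For the seed $k_0(e^s\,\cdot)$, the kernel $\Gamma$ is replaced by $\Gamma+C_s$. It is Hölder continuous, so only nonnegative definiteness has to be proved.

The form $\langle\chi,\Gamma_0\chi\rangle$ is a multiple of the squared $H^{-2/3}$ norm. After a cutoff outside a neighbourhood of $I\times I$, the kernel $\Gamma$ belongs to $H^{4/3}(\mathbb R^2)\subset H^{2/3}\otimes H^{2/3}$. So it defines a compact form on $H^{-2/3}$.

Suppose that for arbitrarily large $s$ there are signed measures $\chi_s$ on $I$ with

$$\langle\chi_s,\Gamma_0\chi_s\rangle=1,\qquad \langle\chi_s,(\Gamma+C_s)\chi_s\rangle<-\varepsilon .$$

Let $\chi$ be a weak limit point in $H^{-2/3}$. The forms $C_s$ are bounded, nonnegative and increasing in $s$. By compactness and weak lower semicontinuity, $\langle\chi,(\Gamma+C_s)\chi\rangle\le-\varepsilon$ for every $s$.

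Mollifying $\chi$ does not increase the forms $C_s$, and it changes the form $\Gamma$ arbitrarily little. Letting $s\to\infty$, we obtain a test function on which $\Sigma$ is negative. This contradicts Lemma 5. ∎

### 3.2. Gaussian approximation

Put $\Theta(\xi)=\sqrt{2b_n}\sup_I|\xi|-2b_n$, and note that $b_n\sim\ell$. The event $\frac12\sup_I\xi^2\le b_n+y$ is the same as $\Theta(\xi)\le y+o(1)$. For two sequences of processes we write $\xi\approx\xi'$ if $E\chi(\Theta(\xi))-E\chi(\Theta(\xi'))\to0$ for every $\chi\in C_b^3(\mathbb R)$. Let $d_n^2(x)=\operatorname{var}S_n(x)$.

**Lemma 7.** *(a) Let $\xi,\xi'$ be centered Gaussian processes whose squared increments have expectation at most $T^c|x-y|^{1/3}$. If their covariances differ uniformly by $o(\ell^{-2})$, then $\xi\approx\xi'$.*

*(b) If $Z_n$ is centered Gaussian with the covariance of $S_n$, then $(S_n-ES_n)/d_n\approx Z_n/d_n$.*

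*Proof.* By Kolmogorov's criterion in the Gaussian case, and by a polynomial Lipschitz bound for $S_n/d_n$, we may replace $I$ by a grid of $T^c$ points. Let $w$ be the vector of the values $\pm\sqrt{2b_n}\,\xi(x)$ on the grid. Put

$$F(w)=\chi\Big(\beta^{-1}\log\sum_ie^{\beta w_i}-2b_n\Big),\qquad \pi_i(w)=\frac{e^{\beta w_i}}{\sum_je^{\beta w_j}},$$

where $\beta/\ell\to\infty$ sufficiently slowly. Then $F(w)=\chi(\max_iw_i-2b_n)+o(1)$. Differentiation gives

$$\sum_{i,j}|\partial_{ij}F|\le c\beta,\qquad |D^3F(w)[z,z,z]|\le c\beta^2\sum_i\pi_i(w)|z_i|^3 .$$

Also $\pi_i(w+z)\le e^{2\beta\|z\|_\infty}\pi_i(w)$. Gaussian interpolation bounds the difference in (a) by $c\beta\ell\cdot o(\ell^{-2})+o(1)$, which proves (a).

For (b), divide $[0,T)$ into alternating long and short blocks of lengths $\lfloor T^{\eta/2}\rfloor$ and $\lfloor T^{\eta/4}\rfloor$. Let $z^{(j)}$ be the centered contribution of the $j$-th long block to $w$. By (4) and Lemma 5,

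$$\|z^{(j)}\|_\infty\le c\sqrt\ell\,T^{-\eta/2},\qquad \sum_j\max_iE(z_i^{(j)})^2\le c\ell .$$

Replace these vectors, from the last to the first, by independent Gaussian vectors with the same covariances. At each step expand $F$ around the sum $w'$ of the other vectors. By (1) and the covariance inequality for bounded variables, the expectation of a bounded function of $w'$ times a monomial in $z^{(j)}$ factorizes up to an error smaller than any power of $1/T$. So the terms of orders one and two cancel up to such errors.

The third order terms of the original vectors add up to $O(\beta^2\ell^{3/2}T^{-\eta/2})$. Those of the Gaussian vectors add up to $O(\beta^2\ell^3T^{\eta/4-1/2})$. Both tend to zero.

The same replacement applies to the short blocks, with the constant $2b_n$ omitted from $F$. Their Gaussian counterpart has coordinate variances $O(\ell T^{-\eta/4})$. Hence the short blocks contribute $o_P(1)$ uniformly. Their omission, and the omission of the covariances between different long blocks, changes the covariance of $w$ by $O(T^{-c})$. Part (a) now gives (b). ∎

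### 3.3. Three lemmas on Gaussian processes

Below, $A$ denotes a compact interval of positive length.

**Lemma 8.** *(a) Let $Z$ be a centered stationary Gaussian process with covariance $C$. Suppose that $|C(z)+\log(|z|\vee h)|\le c_0$ for $|z|\le1$, and $h^j|C^{(j)}|\le c_0$ for $j=1,2$. Then, with $c$ depending only on $c_0$,*

$$P\big(\sup\nolimits_{[0,1]}Z>m(\log(1/h))+z\big)\le c(1+z_+)e^{-\sqrt2z}.$$

*(b) If $L_\infty<\infty$, then $\sup_{[0,1]}U_n-m(\ell)$ converges in distribution.*

*(c) Let $\tau$ be a positive integer, $\tau+2\le V\le\infty$, and*

$$\varphi(s)=\sqrt2s-\frac3{2\sqrt2}\log\frac V{V-s},$$

*where $\varphi(s)=\sqrt2s$ if $V=\infty$. As $a\to\infty$, uniformly in $\tau$ and $V$,*

$$P\big(B_s(x)\le a-1+\varphi(s)\ \text{ for all } s\le\tau,\ x\in A\big)\to1 .$$

*Proof.* Let $0<\varepsilon\le1$, $N=\lceil1/(\varepsilon h)\rceil$ and $Z_\theta^\pm(x)=Z(x)\pm hZ'(x+\theta/N)$. Integrating $|Z'|$ over the intervals between the points $i/N$, we get

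$$\sup_{[0,1]}Z\le(1-\varepsilon)\max_iZ(i/N)+\varepsilon\int_0^1\max_{\pm,\,i}Z_\theta^\pm(i/N)\,d\theta . \tag{14}$$

For $\varepsilon=1$, Theorem B applies to $Z_\theta^\pm(i/N)$ uniformly in $\theta$. Jensen's inequality then bounds $E(\sup Z-m(\log(1/h))-z)_+$ by $c(1+z_+)e^{-\sqrt2z}$. This gives (a).

In (b) we have $\delta=O(h)$ whenever $W_n\ne0$. By (11), the process $Z=U_n$ satisfies the assumptions of (a), with derivative bounds for $j\le4$. So (a) also applies to $Z_\theta^\pm$, uniformly in $\varepsilon$ and $\theta$. Theorem B gives $\sup Z\ge m(\ell)-O_P(1)$. Hence, by (14),

$$0\le\sup Z-\max_iZ(i/N)\le\varepsilon\,O_P(1)\quad\text{uniformly in }\varepsilon\le\tfrac12 .$$

For fixed $\varepsilon$, the convergence part of Theorem B applies to $Z(i/N)$. Indeed, $C(hw)-\ell$ converges locally uniformly because $L_n$ converges, and $C(z)\to C_\infty(z)$ locally uniformly for $z\ne0$. (Missing values of $N$ are filled in by models of the same form. Interlacing two sequences shows that the limit depends only on $k,K,p,L_\infty,\varepsilon$.) Letting $\varepsilon\to0$ proves (b).

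For (c), Lévy's reflection inequality gives

$$P\big(\sup\nolimits_{s\le i}\sup\nolimits_AB_s>z\big)\le2P\big(\sup\nolimits_AB_i>z\big).$$

On $[i-1,i]$ we have $\varphi\ge m(i)+\frac3{2\sqrt2}\log w_i-\sqrt2$, where $w_i=i(V-i)/V\ge\frac12\min(i,V-i)$. Apply (a) to $B_i$ with $h=e^{-i}$. The probability of failure is at most

$$ce^{-\sqrt2a}\sum_{i\le\tau}(1+a+|\log w_i|)\,w_i^{-3/2},$$

which tends to zero uniformly. ∎

In the next lemma $B$ may be any Gaussian field with independent increments in $s$, provided that, for $s\le\tau$, its increments after time $s$ are independent on sets at distance greater than $c_0e^{-s}$.

**Lemma 9.** *Let $s_0<\tau$ be integers, and let $x_j$ be the points of a lattice in $A$ with spacing $\Delta\le c_0e^{-\tau}$. For each $j$ let $D_s(x_j)$, $s\le\tau$, be a nonnegative martingale adapted to the path $B_\cdot(x_j)$, with $D_0\le c_0$. Suppose that*

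$$E\big[D_s(x_j);\ D_s(x_j)>e^s\eta_s\big]\le\eta_s,\qquad s=s_0,\dots,\tau. \tag{15}$$

*Let $F_j\in[0,1]$ be a function of $B_s(x)$, $s\le\tau$, $|x-x_j|\le c_0e^{-\tau}$. Put $S=\Delta\sum_jD_\tau(x_j)F_j$ and $\bar\eta=\sum_{s=s_0}^\tau\eta_s$. Then*

$$E|S-E(S\mid\mathcal F_{s_0})|\le c(\bar\eta+\sqrt{\bar\eta}),$$

*where $c$ depends only on $c_0$ and $A$.*

*Proof.* Let $\tilde D_j=D_\tau(x_j)F_j$ if $D_s(x_j)\le e^s\eta_s$ for all $s=s_0,\dots,\tau$, and let $\tilde D_j=0$ otherwise. By (15), this truncation changes $S$ by at most $c\bar\eta$ in mean. Moreover, $E(\tilde D_j\mid\mathcal F_s)\le e^s\eta_s$.

If $|x_i-x_j|>3c_0e^{-s}$, then $\tilde D_i$ and $\tilde D_j$ are conditionally independent given $\mathcal F_s$. So pairs at distance greater than $3c_0e^{-s_0}$ do not contribute to the conditional variance given $\mathcal F_{s_0}$.

For any other pair, take the least $s\le\tau$ with $|x_i-x_j|>3c_0e^{-s}$, and take $s=\tau$ if there is none. Then $E\tilde D_i\tilde D_j\le e^s\eta_sE\tilde D_i$. For given $i$ and $s$ there are at most $ce^{-s}/\Delta$ such indices $j$. Hence $E\operatorname{var}(\Delta\sum\tilde D_j\mid\mathcal F_{s_0})\le c\bar\eta$. ∎

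**Lemma 10.** *Let $R$ be a Brownian bridge from $a>0$ to $b>0$ on $[0,V]$. Let $\varphi_0$ be concave, $C^1$ and piecewise $C^2$, with $\varphi_0(0)=\varphi_0(V)=0$. If $\varepsilon=\int_0^V|\varphi_0''(s)|\sqrt{V-s}\,ds\le1$, then*

$$1\le\frac{P(R+\varphi_0>0\text{ on }[0,V])}{1-e^{-2ab/V}}\le1+c\varepsilon .$$

*Proof.* The denominator equals $P(R>0)$, and $\varphi_0\ge0$. This gives the lower bound.

By the Cameron–Martin formula, the density of the law of $R+\varphi_0$ with respect to that of $R$ is at most $\exp\int|\varphi_0''(s)|(R_s-ER_s)\,ds$. Conditioned to be positive, $R$ is a three-dimensional Bessel bridge. So it is the modulus of a three-dimensional Brownian bridge between (random) points of norms $a$ and $b$. Under this conditioning, $R_s$ exceeds the linear function $ER_s$ by at most the modulus of a standard three-dimensional bridge, whose coordinates have variance at most $V-s$. By Jensen's inequality the ratio is at most $Ee^{\varepsilon|\mathcal N_3|}$, where $\mathcal N_3$ is standard normal in $\mathbb R^3$. ∎

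### 3.4. The maximum of the Gaussian model

Fix $y$ and put $\lambda_n=\sqrt{2V_n(b_n+y)}$. Then $\lambda_n/V_n\to\gamma$. Adding a bounded quantity $z$ to $V_n$ changes $\lambda_n$ by $\gamma z/2+o(1)$.

**Proposition 11.** *For every $A$ and every continuous $\psi$,*

$$P\big(\sup\nolimits_A(U_n+\psi)\le\lambda_n\big)\to E\exp\Big\{-\kappa e^{-y}\int_Ae^{\gamma\psi}\,dM_{B_\infty}\Big\}. \tag{16}$$

*Here $\kappa$ is as in Theorem 1, and it is the same for all seeds $k_0(e^s\,\cdot)$.*

By monotonicity, (16) then also holds with uniformly convergent functions $\psi_n\to\psi$ on the left side.

*Proof for $L_\infty=\infty$.* In this case (I) holds and $h=o(\delta)$.

*Step 1: comparison with a discrete model.* Write the covariance of $U_n$ as $\tilde C(z)+L_n\rho(z/h)$. Thus $\tilde C$ is the convolution of $K_h*K_h$ with $C_\infty(z)+\vartheta(z/\delta)k_0(z/\sqrt\delta)$. By (11) the logarithmic singularities of these two terms cancel, and their sum has Lipschitz constant $O(1/\delta)$. Therefore

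$$\tilde C(0)=\log\Lambda+O(1),\qquad|\tilde C(z)-\tilde C(0)|\le\frac c\delta\min\Big(|z|,\frac{z^2}h\Big),\qquad|\tilde C(z)-C_\infty(z)|\le\frac{c\delta}{|z|}+o(1).$$

Divide $A$ into equal cells of length $\Delta\sim\sqrt{h\delta}$, with left endpoints $x_j$. Since $1-\rho(z)\ge c\min(1,z^2)$, the covariance of $U_n$ within a cell is $V_n-(L_n+o(1))(1-\rho(z/h))$.

Fix $\varepsilon>0$. Let $\tau_\pm=\lfloor\log\Lambda\rfloor\pm c_\pm$ with positive integers $c_\pm$. Define $B^*$ and $C_s^*$ by (6), with $k(e^{\theta\wedge\tau_-}z)$ in place of $k(e^\theta z)$. If first $c_-$ and then $c_+$ are chosen large, then for large $n$

$$C_{\tau_-}^*-\varepsilon/2\le\tilde C\le C_{\tau_+}^*+\varepsilon/2 .$$

To see this, choose $c_1\ge1$ so that $|\tilde C-C_\infty|\le\varepsilon/2$ for $|z|\ge c_1\delta$. In that range $C^*_{\tau_-}\le C_\infty=C_{\tau_+}\le C_{\tau_+}^*$. For $|z|<c_1\delta$ we have $\tilde C=\log\Lambda+O(1)$, while $C_{\tau_-}^*\le\tau_-$ and $C_{\tau_+}^*\ge\tau_--1+(\tau_+-\tau_-)/2$.

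Let $\zeta_j$ be independent copies of $\zeta$. On the $j$-th cell define

$$U^\pm(x)=B^*_{\tau_\pm}(x_j)+\sqrt{V_n\mp\varepsilon-\tau_\pm}\ \zeta_j(x/h).$$

For large $c_\pm$, the quantity under the root is at least $L_n+1$ for $U^-$ and at most $L_n-1$ for $U^+$. Let $\mathcal N$ be an independent standard normal variable. Then:

- $U^-$ has the same variance as $U_n+\sqrt\varepsilon\mathcal N$, and its covariances are no larger.
- After the last $2h$ of each cell is deleted, $U^++\sqrt\varepsilon\mathcal N$ has the same variance as $U_n$, and its covariances are no smaller.

Apply Slepian's inequality, and let $\varepsilon\to0$ at the end. It is then enough to prove (16) for $U^\pm$, with $y$ replaced by $\lim(\lambda_n^2/(2V)-b_n)=y+O(\varepsilon)$, where $V=\operatorname{var}U^\pm$.

We now drop the signs and the star, write $y$ for this limit, and put $L=V-\tau$. We have $L/V\sim q_n$ and $\ell=\tau+\log L+O(1)$. By Slepian's inequality, Lemma 8(c) and the bound $\sup_AB_\tau\le m(\tau)+O_P(1)$ remain true for the modified field. We may take $\psi$ constant on cells, since this changes it by $o(1)$.

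*Step 2: conditioning on $B$.* If $q=0$, expansion of the square root gives

$$\lambda_n=\sqrt2V-\frac3{2\sqrt2}\log\frac VL-(1+o(1))\frac L{\sqrt2}. \tag{17}$$

Let $z_j=(\lambda_n-\psi(x_j)-B_\tau(x_j))/\sqrt L$. If $q<1$, then $\min_jz_j\ge c\sqrt L$ with probability tending to one. This follows from (17) for $q=0$, and from $\lambda_n\sim\sqrt{2V\tau}$ for $0<q<1$. If $q=1$, then $\min_jz_j\ge(1-o_P(1))\sqrt{2\ell}$.

Since $\Delta/h\asymp\sqrt L$, the extended form of Theorem C applies in all cases. Given $B$, the cells are independent. Their exceedance probabilities tend to zero uniformly and equal $(1+o_P(1))\Delta\phi_\tau(x_j)$, where

$$\phi_s(x)=\frac{\kappa_0}h\sqrt{\frac L{V-s}}\exp\Big\{-\frac{(\lambda_n-\psi(x)-B_s(x))^2}{2(V-s)}\Big\}.$$

So it remains to prove that

$$\Delta\sum_j\phi_\tau(x_j)\to\kappa_0e^{-y}\int_Ae^{\gamma\psi}\,dM_{B_\infty}\quad\text{in probability}. \tag{18}$$

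The process $\phi_s(x)$ is a martingale. Put $\gamma_x=(\lambda_n-\psi(x))/V$. Completing the square gives

$$\phi_s(x)=\frac{\mu_n(x)}{q_n}\sqrt{\frac V{V-s}}\exp\Big\{\gamma_xB_s(x)-\frac{\gamma_x^2s}2-\frac{(B_s(x)-\gamma_xs)^2}{2(V-s)}\Big\}, \tag{19}$$

where $\gamma_x\to\gamma$ and $\mu_n(x)\to\kappa_0e^{-y+\gamma\psi(x)}$ uniformly in $x$.

*Step 3: the case $q>0$.* By (19), $E\phi_s^{1+\theta}\le c\exp(\theta(1+\theta)\gamma_x^2s/2)$. Choose $\theta>0$ with $(1+\theta)\gamma^2/2<1$. Markov's inequality gives (15) for $D_s=\phi_s$, with exponentially decreasing $\eta_s$.

By Lemma 9, the left side of (18) is close to $\Delta\sum_j\phi_{s_0}(x_j)$ when $s_0$ is large, uniformly in $n$. Let $n\to\infty$ in (19), and then let $s_0\to\infty$ in (8). This gives (18).

*Step 4: the case $q=0$.* Take $\varphi$ from Lemma 8(c), and extend it linearly to $[\tau,V]$ as a $C^1$ function. It is concave, and $\int|\varphi''(s)|\sqrt{V-s}\,ds=O(L^{-1/2})$. Fix $a$ and put $R_s=a+\varphi(s)-B_s(x)$.

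Under the measure with density $\phi_\tau(x)/\phi_0(x)$, the path $B_\cdot(x)$ is the initial part of a Brownian bridge from $0$ to $\lambda_n-\psi(x)$ on $[0,V]$. Let $Q$ be the law of this whole bridge. By (17), its final distance from the barrier is $b=R_V\sim L/\sqrt2$. Define the martingale

$$D_s(x)=\phi_s(x)\,Q(R>0\text{ on }[0,V]\mid\mathcal F_s).$$

On the event $\{R>0\text{ on }[0,s]\}$, Lemma 10 gives, uniformly in $s\le\tau$,

$$D_s(x)=(1+o(1))\,\phi_s(x)\big(1-e^{-2R_sb/(V-s)}\big). \tag{20}$$

We have $\varphi(\tau)-m(\tau)\to\infty$, so $\inf_xR_\tau\to\infty$ in probability. Hence, on the event of Lemma 8(c), $D_\tau(x)=(1+o_P(1))\phi_\tau(x)$ uniformly in $x$.

We verify (15). Substitute $B_s=a+\varphi(s)-R_s$ in (19). We have $\sqrt2\gamma_x-\gamma_x^2/2\le1$, and (17) gives $(\sqrt2-\gamma_x)\log(V/L)\to0$. Thus

$$\phi_s\le\frac c{q_n}\,\frac{V-s}V\,e^{s-R_s}\qquad\text{when }R_s>0 .$$

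Together with (20), this gives $D_s\le ce^sR_se^{-R_s}$ when $R_s>0$. In particular, $D_0\le c$.

Under $Q$, the variable $R_s$ has density at most $(s(V-s)/V)^{-1/2}$. Condition on it and apply Lemma 10 on $[0,s]$ and on $[s,V]$. We obtain

$$E[D_s;R_s\le w]\le\frac c{q_n}\cdot\frac w{\sqrt{s(V-s)/V}}\cdot\frac{aw}s\cdot\frac{wb}{V-s}\le\frac{cw^3}{\min(s,V-s)^{3/2}}.$$

Take $w=\min(s,V-s)^{1/10}$. Then (15) holds with $\eta_s=c\min(s,V-s)^{-6/5}$, so $\bar\eta\le c(s_0^{-1/5}+L^{-1/5})$.

By Lemma 9 we may again pass to a large fixed time $s_0$. On the event of Lemma 8(c), relations (19) and (20) and $2b/V\sim\sqrt2q_n$ give, as $n\to\infty$,

$$D_{s_0}(x)=\kappa_0e^{-y+\sqrt2\psi(x)}\sqrt2\,\big(a+\sqrt2s_0-B_{s_0}(x)\big)e^{\sqrt2B_{s_0}(x)-s_0}+o(1).$$

Let $s_0\to\infty$ in (8), and then let $a\to\infty$. This proves (18).

*Proof for $L_\infty<\infty$.* Now $\gamma=\sqrt2$ and $\lambda_n-m(\ell)$ converges. We may take $y=0$, because a change of $y$ is asymptotically a shift of $\psi$ by a constant. Below, $a$, an integer $J$, $s_0$ and an even integer $\tau$ are chosen large, in this order, and then $n\to\infty$.

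*Step 1: conditioning on $\mathcal F_\tau$.* Let $x_j$ be a lattice with spacing $\Delta=(J+2)e^{-\tau}$. On the blocks $[x_j,x_j+Je^{-\tau}]$ the process $U_n^\tau$ is independent. For $\omega\in C[0,J]$ put

$$\Psi_n(z,\omega)=P\Big(\sup_{0\le\theta\le J}\big(U_n^\tau(e^{-\tau}\theta)+\omega(\theta)\big)>\lambda_n-\sqrt2\tau+z\Big).$$

Apply Lemma 8(a) to the rescaled process, with $he^\tau$ in place of $h$. For large $n$ we get

$$\Psi_n(z,\omega)\le cJ(1+z_+)e^{-\sqrt2z+\sqrt2\|\omega\|_\infty}, \tag{21}$$

where $c$ does not depend on $\tau$ or $J$. Let

$$\omega_j(\theta)=(B_\tau-B_{\tau/2})(x_j+e^{-\tau}\theta)-(B_\tau-B_{\tau/2})(x_j).$$

We have $K_h*B_\tau\to B_\tau$ uniformly on $A$. Also $\sup_A|B'_{\tau/2}|=O_P(e^{3\tau/4})$, by the Sobolev inequality. So, up to shifts of $\psi$ by arbitrarily small constants, the conditional exceedance probability of the $j$-th block is bounded above and below by

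$$p_j=\Psi_n\big(\sqrt2\tau-B_\tau(x_j)-\psi(x_j),\ \omega_j\big).$$

Since $\inf_A(\sqrt2\tau-B_\tau)\to\infty$ in probability, $\max_jp_j$ tends to zero. In particular, incomplete blocks at the ends of $A$ are negligible.

*Step 2: the sum of the $p_j$.* Put $R_s=a-\psi(x_j)+\sqrt2s-B_s(x_j)$ and

$$D_s(x_j)=\mathrm I\{R>0\text{ on }[0,s]\}\,R_s\,e^{s-\sqrt2(R_s-a)}.$$

This is a martingale. Under the measure $Q$ with density $D_\tau/D_0$, the process $R$ is the modulus of a three-dimensional Brownian motion. Thus $Q(R_s\le s^{1/10})\le cs^{-6/5}$, and (15) holds with $\eta_s=cs^{-6/5}$.

By Lemma 8(c) with $V=\infty$, outside an event of small probability we have $R_s\ge1$ for all $s\le\tau$ and all $j$. Then $p_j=\Delta D_\tau(x_j)F(R_\tau,\omega_j)$, where

$$F(z,\omega)=\mathrm I\{z\ge1\}\frac{\Psi_n(z-a,\omega)\,e^{\sqrt2(z-a)}}{(J+2)z}\le ce^{\sqrt2\|\omega\|_\infty}.$$

We claim that

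$$E_Q\big(e^{3\|\omega_j\|_\infty}\mid\mathcal F_{\tau/2}\big)\le c_J . \tag{22}$$

Indeed, we can write

$$\omega_j(\theta)=\int_{\tau/2}^\tau\big(k(e^{s-\tau}\theta)-1\big)\,dB_s(x_j)+\omega_j^\perp(\theta).$$

The Gaussian process $\omega_j^\perp$ is independent of $B_\cdot(x_j)$ and $\mathcal F_{\tau/2}$, so its law is the same under $Q$. It vanishes at zero and its derivative has bounded variance. By partial integration, the integral is at most $c_J\sum_ie^{-i}O_i$, where $O_i$ is the oscillation of $B_\cdot(x_j)$ on $[\tau-i-1,\tau-i]$. Under $Q$, each $O_i$ is at most $\sqrt2$ plus the oscillation of a three-dimensional Brownian motion on a unit interval. This proves (22).

By (22), truncating $F$ at a large constant changes $\Delta\sum_jD_\tau F$ arbitrarily little in mean. So Lemma 9 applies, and this sum is close to its conditional expectation given $\mathcal F_{s_0}$.

By stationarity and the Markov property, $E_Q(F(R_\tau,\omega_j)\mid\mathcal F_{\tau/2})=\bar F(R_{\tau/2})$. The function $\bar F$ is bounded by $c_J$ and does not depend on $j$, $A$ or $\psi$. Given $R_{s_0}$, the total variation distance between the laws of $R_{\tau/2}$ and $\sqrt{\tau/2}\,|\mathcal N_3|$ tends to zero as $\tau\to\infty$, uniformly for bounded $R_{s_0}$. Hence $\sum_jp_j$ is close in probability to

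$$E\bar F\big(\sqrt{\tau/2}\,|\mathcal N_3|\big)\cdot\Delta\sum_jD_{s_0}(x_j).$$

By (8), this is close to $\kappa_n\int_Ae^{\sqrt2\psi}\,dM_{B_\infty}$, where $\kappa_n=E\bar F(\sqrt{\tau/2}\,|\mathcal N_3|)/\sqrt2$.

For the gaps between the blocks, use (21) and (22) with $J=2$. On the barrier event, the sum of their conditional exceedance probabilities has expectation at most $c_a/J$. So the gaps are negligible.

*Step 3: the constant.* We have proved the following. For any finite family of pairs $(A,\psi)$ and any $\varepsilon>0$, there are numbers $\kappa_n\ge0$ such that, for all these pairs and large $n$, the two sides of (16) with $\kappa_n$ in place of $\kappa$ differ by at most $\varepsilon$.

Include in the family two pairs with $A=[0,1]$ and constant $\psi$. By Lemma 8(b) they can be chosen so that the left side of (16) converges to a number below $1/4$ for one pair and above $3/4$ for the other. The function $z\mapsto E\exp(-zM_{B_\infty}[0,1])$ is continuous and strictly decreasing from 1 to 0. So for small $\varepsilon$ the numbers $\kappa_n$ stay in a fixed compact subset of $(0,\infty)$. Either of the two limits then determines $\kappa\in(0,\infty)$, and $\limsup_n|\kappa_n-\kappa|\to0$ as $\varepsilon\to0$. This proves (16).

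Finally, apply (16) to $U_n^s$, conditionally on $\mathcal F_s$, with $\psi=B_s-\gamma s/2$. The second term of $\psi$ accounts for $\operatorname{var}U_n^s=V_n-s+o(1)$. By (9), the constants for the seeds $k$ and $k(e^s\,\cdot)$ coincide. ∎

### 3.5. Proof of Theorem 1

We first treat the maximum and the minimum together. For continuous $\psi^\pm$ let $\nu^\pm=\kappa e^{-y}e^{\gamma\psi^\pm}M_{\pm B_\infty}$. We claim that

$$P\big(U_n+\psi^+\le\lambda_n\text{ and }-U_n+\psi^-\le\lambda_n\text{ on }I\big)\to Ee^{-\nu^+(I)-\nu^-(I)}. \tag{23}$$

Take a finite partition of $I$, and delete small neighbourhoods of its division points. Denote the remaining closed intervals by $A_j$. By (16) and the absence of atoms, the deleted parts are negligible when the neighbourhoods shrink.

For large $s$, the restrictions of $U_n$ to the $A_j$ are conditionally independent given $\mathcal F_s$. Let $p_j^\pm$ be the conditional probability that $\pm U_n+\psi^\pm$ exceeds $\lambda_n$ on $A_j$. Proposition 11, applied to $\pm U_n^s$, and (9) give

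$$p_j^\pm\to1-E\big(e^{-\nu^\pm(A_j)}\mid\mathcal F_s\big).$$

The conditional probability that neither exceedance occurs on $A_j$ lies between

$$(1-p_j^+-p_j^-)_+\qquad\text{and}\qquad(1-p_j^+)(1-p_j^-).$$

The upper bound is Slepian's inequality for $(U_n^s,-U_n^s)$, whose cross-covariances are nonpositive. Multiply these bounds over $j$. Let $n\to\infty$, then $s\to\infty$, then shrink the neighbourhoods, and finally refine the partition. Since $\nu^\pm$ have no atoms, both products tend to $e^{-\nu^+(I)-\nu^-(I)}$. This proves (23).

Now fix $\varepsilon>0$ and choose the seed by Lemma 6. Let $H$ be a continuous centered Gaussian process with covariance $\Gamma+\varepsilon\Gamma_0$, independent of $B$ and $W_n$. By (13) and Lemma 7(a),

$$\frac{Z_n+\sqrt\varepsilon H_0}{d_n}\approx\frac{U_n+H}{\sqrt{V_n+\Gamma(x,x)}}.$$

For the process on the right, the event in (10) is

$$|U_n+H|\le\lambda_n+\gamma\Gamma(x,x)/2+o(1)\quad\text{on }I.$$

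Condition on $H$, and apply (23) with $\psi^\pm=\pm H-\gamma\Gamma(x,x)/2$. The processes $B_\infty+H$ and $G+\sqrt\varepsilon H_0$ have the same law, and $EH^2(x)=\Gamma(x,x)+\varepsilon$. So, by (9), the limiting probability is

$$E\exp\Big\{-\kappa e^{-y}\sum_\pm\int_Ie^{\pm\gamma\sqrt\varepsilon H_0}\,dM^\pm\Big\}.$$

Since $d_n^2\ge c\ell$, the term $\sqrt\varepsilon H_0$ changes $\Theta$ by at most $c\sqrt\varepsilon\sup_I|H_0|$. Letting $\varepsilon\to0$ proves (10) for $Z_n/d_n$. By Lemma 7(b), it also holds for $(S_n-ES_n)/d_n$.

It remains to return to $\xi_n$. With $g_n(x)=|\mathcal D_n|^{-1}\sum_tK_h(x-X_t)$ we have

$$\xi_n=\frac g{g_n}\cdot\frac{S_n}{d_n}.$$

Taylor's formula and (4) give $ES_n=O(\sqrt Th^2)=O(T^{-2\eta})$ and $Eg_n=g+O(h^2)$. Apply the moment inequality for bounded mixing sequences (Yokoyama, 1980) to the sums over unit time intervals. By (1) it gives

$$E|g_n(x)-Eg_n(x)|^{2j}\le c_j(Th^2)^{-j}\le c_jT^{-2\eta j}\quad\text{for every }j.$$

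A union bound over a grid of polynomial size yields $\sup_I|g_n-g|=O_P(T^{-\eta/2})$. Hence $\Theta(\xi_n)-\Theta((S_n-ES_n)/d_n)\to0$ in probability, and (10) follows. ∎

## 4. Examples

**Example 1.** Let $X_t$ be the centered stationary Gaussian process with covariance $\varrho(u)=(1+|u|)e^{-|u|}$. Let $Y_t=\sin X_t+e_t$, where $e_t$ is an independent stationary Markov chain with values $\pm1$ and covariance $e^{-|u|}$.

The pair $(X_t,X_t')$ is a two-dimensional Ornstein–Uhlenbeck process, so the mixing coefficients decrease exponentially. Let $\mathfrak n(\cdot\,;s^2)$ be the centered normal density with variance $s^2$. Then

$$f(u,x,w)=e^{-u}\,\mathfrak n\Big(x;\frac{1+\varrho(u)}2\Big)\,\mathfrak n\Big(w;\frac{2(1-\varrho(u))}{u^2}\Big).$$

Both variances are smooth and positive on $[0,1]$. Thus (1)–(3) and (I) hold, with $v=1$ and standard normal $p$. We get $L_n=\sqrt{\pi/2}\,\|K\|_2^2/(\Lambda h)$. Table 1 lists the regimes given by Theorem 1.

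Table 1: The limit of $\frac12\sup_I\xi_n^2$ in Example 1, where $\ell=\log(1/h)$.

| Infill rate | Centering $b_n$ | Chaos in the shift |
|---|---|---|
| $\Lambda h\ell\to0$ | $\ell+o(1)$ | deterministic, $\gamma=0$ |
| $\Lambda h\ell\to c\in(0,\infty)$ | $\ell+\frac32\log q+o(1)$ | subcritical, $0<\gamma<\sqrt2$ |
| $\Lambda h\ell\to\infty$ and $\Lambda h\to0$ | $\ell-\frac32\log(\Lambda h\ell)+O(1)$ | critical, $\gamma=\sqrt2$ |
| $\Lambda h\to c\in(0,\infty]$ | $\ell-\frac32\log\ell+O(1)$ | critical, $\gamma=\sqrt2$ |

In the last two rows, the Bickel–Rosenblatt band built with the correct variance has coverage tending to one, whatever its nominal level.

**Example 2.** Replace the covariate of Example 1 by $2X_t+\sin X_t$. This map and its inverse have bounded derivatives of all positive orders, so (1)–(3) remain true. The velocity now depends on the position, and (I) fails. Under (II), Theorem 1 still gives the critical limit law, and in particular

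$$\frac{\sqrt T}{\log(1/h)}\ \sup_{x\in I}\frac{g(x)}{\sigma(x)}\,|r_n(x)-r(x)|\to\sqrt2\quad\text{in probability}.$$
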